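# Exponential Step Sizes with Random Restarts: The Strongly Convex Rate under the PL Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

On an $L$-smooth function with Polyak-Łojasiewicz (PL) constant $\mu$, Stochastic Gradient Descent (SGD) with exponential step sizes has error $\tilde O(Lb/(\mu^2T))$, where $b$ is the noise level. This is $L/\mu$ times the optimal rate for strongly convex functions. We show that, for losses of bounded algebraic complexity, this factor is the price of never restarting the step size. On an explicit three-dimensional problem, every decaying schedule pays the full factor, with or without warm-up. In contrast, the exponential schedule with random restarts reaches $b/(\mu T^{1-o(1)})$ at its last iterate, uniformly over any such family of losses, under sub-Gaussian noise. It uses neither $\mu$ nor $b$, and it never looks at the gradients. Without the PL condition or smoothness, the same schedule visits an $(r,\epsilon)$-Goldstein stationary point within $\epsilon^{-2-o(1)}$ steps, for every polynomially small radius $r$.

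## 1. Introduction

A step size schedule is fixed before training starts, so it is surprising that it can adapt to anything. Li, Zhuang and Orabona (2021) discovered that the exponential schedule does. Under the PL condition, it converges almost linearly without noise and at the rate $\tilde O(Lb/(\mu^2T))$ with noise, although it is never told the noise level $b$.

They noted that this rate differs from the strongly convex rate $b/(\mu T)$, and they left its optimality open. They also analyzed warm restarts of the cosine schedule and obtained no improvement from them. The gap matters, because the condition number $L/\mu$ can be almost as large as $T$.

Masiha et al. (2026) recently proved that no algorithm closes the gap on the class of all PL functions with bounded-variance noise. However, their hard instances are chains whose length grows with the condition number. A fixed model is different: changing the data can make it arbitrarily ill-conditioned, but the formula for the loss stays the same. We study such *tame* families of losses, and we find that the answer depends on the shape of the schedule.

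Our contributions are the following.

- **With restarts, the condition number disappears from the noise term.** On every tame family, the exponential schedule with random restarts attains the strongly convex rate up to a factor $T^{o(1)}$. It remains adaptive to the noise.
- **Without restarts, it stays.** On one tame family in $\mathbb R^3$, every unimodal step size sequence has error $\Omega(Lb/(\mu^2T))$. This holds even if the sequence is tuned to the problem or chosen from the observed gradients.
- **Without the PL condition,** the same schedule finds approximately stationary points of tame Lipschitz functions at the rate $T^{-1/2+o(1)}$. Up to the $o(1)$, this is the accuracy with which $T$ samples estimate a single gradient.

The upper bounds hold for $T$ above a threshold that depends on the family, and hence on the dimension. Our proof gives no numerical value for this threshold.

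Section 2 reviews earlier work, and Section 3 gives the assumptions and the schedule. Section 4 contains the guarantees and the main argument. The remaining proofs are in the Appendix.

## 2. Related Work

**Exponential step sizes.** Ge et al. (2019) analyzed stagewise geometric decay for least squares. After Li et al. (2021), Vaswani et al. (2022) extended noise adaptivity to accelerated methods. Jiang et al. (2024) showed that exponential decay also adapts to the Łojasiewicz exponent $\theta$, with rate $\tilde O(T^{-1/(4\theta-1)})$. Attia and Koren (2025) studied the robustness of annealing on convex problems. All these schedules are monotone. Warm restarts are due to Loshchilov and Hutter (2017).

**SGD with the PL condition.** The noise term $Lb/(\mu^2T)$ goes back to Karimi et al. (2016). The lower bound of Masiha et al. (2026) builds on the deterministic one of Yue et al. (2023). Near the minimizers of a fixed $C^2$ function, the PL condition forces an approximately quadratic shape (Rebjock and Boumal, 2025). The size of that neighborhood is not uniform over a tame family, so this does not give our bound.

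**Tame functions.** Davis et al. (2020) proved that limit points of the stochastic subgradient method on tame functions are critical. Lai and Song (2025) bounded the diameter of deterministic subgradient sequences, and Chzhen and Schechtman (2026) obtained convergence rates. Both use Lipschitz stratifications (Mostowski, 1985; Parusiński, 1994). We borrow from that theory the idea of Lipschitz vector fields adapted to the function, but we construct them with a selection theorem of Fefferman and Shvartsman (2018). Our dyadic summations follow Young (1936).

**Non-smooth non-convex optimization.** On general Lipschitz functions, the dimension-free stochastic complexity of $(r,\epsilon)$-stationarity is $\Theta(r^{-1}\epsilon^{-3})$ (Cutkosky et al., 2023). Our lower bound combines a narrow passage, as in Kornowski and Shamir (2022), with noise orthogonal to the gradient, as in Drori and Shamir (2020).

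## 3. Problem Set-up

**Notation.** Norms are Euclidean and $\partial f$ is the Clarke subdifferential. The Goldstein subdifferential $\partial_rf(x)$ is the convex hull of $\bigcup_{\|y-x\|\le r}\partial f(y)$, and $|\partial_rf(x)|$ is its distance from the origin. We write $f^\star=\inf f$, $\Delta=f(x_1)-f^\star$ and $\Lambda=\lceil\log_2T\rceil$.

**Setting and assumptions.** Let $f:\mathbb R^d\to\mathbb R$ be locally Lipschitz and bounded below. SGD performs
$$x_{t+1}=x_t-\eta_t\,g(x_t,\omega_t),\qquad t=1,\dots,T,$$
where the samples $\omega_t$ are i.i.d. Write $g(x_t,\omega_t)=v_t+\xi_t$, where the conditional mean $v_t$ belongs to $\partial f(x_t)$. We use the following assumptions.

- **(A1)** $f$ is differentiable and $\nabla f$ is $L$-Lipschitz.
- **(A2)** $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^\star)$ for all $x$, where $0<\mu\le L$.
- **(A3)** $\mathbb E_t\exp\big(\|\xi_t\|^2/(a\|v_t\|^2+b)\big)\le e$ for some $a,b\ge0$. If the denominator vanishes, this means $\xi_t=0$.
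- **(A4)** $f$ belongs to a fixed *tame family* $\mathcal F=\{f_\pi\}$ of locally Lipschitz functions on $\mathbb R^d$. That is, $\pi$ is a finite-dimensional parameter, and $(\pi,x)\mapsto f_\pi(x)$ is definable in a polynomially bounded o-minimal structure on the real field.

**Discussion on the assumptions.** (A3) is the sub-Gaussian version of the noise condition of Li et al. (2021), which it implies by Jensen's inequality.

For (A4), the main example is the family of all locally Lipschitz functions whose graph is described by at most $k$ polynomial inequalities of degree at most $k$, with *arbitrary coefficients*. This covers the squared loss of a network with a given architecture, piecewise polynomial activations and a given number of examples, whatever the data are. The assumption places no bound on $L/\mu$, and it allows non-isolated minimizers.

**Exponential step size with random restarts.** Divide the $T$ steps into $\Lambda$ epochs of at least $\lfloor T/\Lambda\rfloor$ steps. Epoch $e=0,\dots,\Lambda-1$ has the *cap* $\eta_02^{-e}$. Fill it with independent *blocks*, truncating the last one. To generate a block:

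1. Draw $A$ uniformly from $\{0,\dots,\Lambda^2\}$ and, independently, $B$ uniformly from $\{0,\dots,\lfloor\Lambda-\sqrt\Lambda\rfloor\}$.
2. Draw the number of steps uniformly from $\{2^B,\dots,2^{B+1}-1\}$.
3. Throughout the block, use
$$\eta_t=\eta_0\,2^{-e}\,2^{-A}.\tag{1}$$

These draws are independent of the samples and can be made before training. With $A\equiv0$, we would have the stagewise exponential decay from $\eta_0$ to about $\eta_0/T$. The iterate is never reset.

## 4. Convergence and Adaptivity with Random Restarts

### 4.1 Noise and Step Sizes

We begin with an informal explanation. The usual analysis charges $L\eta_t^2b/2$ to the noise at each step. Hence, it certifies progress only when $\eta_t\lesssim\|\nabla f\|^2/(Lb)$, and this restriction produces the factor $L/\mu$.

The restriction is real at a place where a valley narrows abruptly. There, the noise can keep the iterate out of the opening until the step size is this small. A decaying schedule must then use the small step size for the rest of the run, even though the opening is short.

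A tame function has few such obstacles near any given point. So, it should suffice to lower the step size briefly and then raise it again. We do not know when or by how much. However, we will show that one pattern of boundedly many blocks handles every function in the family, and a random schedule produces this pattern many times.

### 4.2 Convergence Guarantees

Throughout, $\delta\in(0,1)$ and $m\ge1$ are arbitrary constants. The threshold $T_0$ depends only on $\mathcal F$, $\delta$ and $m$. The schedule depends on none of these.

**Theorem 1 (SGD with random restarts).** *Assume (A1)–(A4). Let $\eta_0=1/(L(1+a))$ and $\kappa=L(1+a)/\mu$. If $T\ge T_0$ and $\kappa\le T^{1-\delta}$, then with probability at least $1-T^{-m}$, SGD with step sizes (1) satisfies*
$$f(x_{T+1})-f^\star\le\Delta\exp\Big(-\frac{T^{1-\delta}}{\kappa}\Big)+T^\delta\,\frac{b}{\mu T}.$$

Call a sequence of non-negative step sizes *unimodal* if it is first non-decreasing and then non-increasing. Either phase may be empty.

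**Theorem 2 (SGD without restarts).** *There is a tame family on $\mathbb R^3$ with the following property. Let $b>0$ and $60\le L/\mu\le T$. Then there are a function in the family, an oracle and a starting point that satisfy (A1)–(A3) with $a=0$ and $\Delta\le Lb/(\mu^2T)$, such that on every run with unimodal step sizes,*
$$f(x)-f^\star\ge\frac1{35000}\,\frac{Lb}{\mu^2T}\qquad\text{for all }x\in\operatorname{conv}\{x_1,\dots,x_{T+1}\}.$$

Theorem 2 holds path by path. It covers exponential, cosine, polynomial and warmup-stable-decay schedules, as well as AdaGrad-Norm and ReduceLROnPlateau, with any averaging of the iterates.

**Adaptivity to noise.** Theorem 1 needs the same information as the exponential step size, namely $L(1+a)$ and $T$. When $b=0$, only the exponentially small term remains.

**Optimality of the bounds.** No algorithm improves on $b/(\mu T)$ by more than a constant, even for one-dimensional quadratics (Nemirovski and Yudin, 1983). So, the noise term of Theorem 1 is optimal up to $T^\delta$. Theorem 2 matches the noise term of Li et al. (2021, Theorem 1) up to logarithms. On the instance of Theorem 2 with $L/\mu=T^{1-2\delta}$ and small $\delta$, random restarts beat every unimodal schedule by a factor $\Omega(T^{1-3\delta})$.

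**Convergence without the PL condition.** The next result also drops smoothness.

**Theorem 3.** *Assume (A4), that $f$ is $\sigma$-Lipschitz, and (A3) with $a=0$ and $b=\sigma^2>0$. Let $\eta_0>0$, $r=\eta_0\sigma T^{-m}$ and $T\ge T_0$. With probability at least $1-T^{-m}$, SGD with step sizes (1) has an iterate $x_s$ such that*
$$|\partial_rf(x_s)|^2\le T^\delta\Big(\frac{\Delta}{\eta_0T}+\frac{\sigma^2}{T}\Big)\qquad\text{and}\qquad f(x_{T+1})\le f(x_s)+T^\delta\,\frac{\eta_0\sigma^2}{T}.$$

If $f$ is also $L$-smooth, then $\|\nabla f(x_s)\|\le|\partial_rf(x_s)|+Lr$. Any gradient-domination inequality that holds along the path then gives a rate for the last iterate. For a Łojasiewicz exponent $\theta\in[1/2,1)$, this rate is $T^{-1/(2\theta)+o(1)}$, in place of $T^{-1/(4\theta-1)}$.

### 4.3 Proofs of the Theorems

Theorem 2 is proved in Appendix A.1. For the upper bounds, fix $\nu\in(0,1/4)$. All statements below are for $T$ larger than a threshold that depends only on $\mathcal F$, $\nu$ and $m$.

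A *stretch* $[i,j]$ consists of the iterates $x_i,\dots,x_j$. Its *duration* is $\tau(i,j)=\sum_{t=i}^{j-1}\eta_t$, and its *drop* is $f(x_i)-f(x_j)$. It is *$G$-regular* if all its steps $t$ and all its substretches $[l,l']$ satisfy
$$\|v_t\|\le G,\qquad|f(x_{t+1})-f(x_t)|\le2\eta_tG^2,\qquad\Big\|\sum_{t=l}^{l'-1}\eta_t\xi_t\Big\|^2\le G^2\sum_{t=l}^{l'-1}\eta_t^2.\tag{2}$$
In particular, $\|\xi_t\|\le G$. Put $\Omega(\eta)=\eta G^2T^\nu$. The next three lemmas are proved in the Appendix.

**Lemma 1.** *Fix $\sigma>0$ and let $G^2=T^\nu\sigma^2$. With probability at least $1-T^{-m}$, the last inequality in (2) holds on all stretches for the truncated noise $\xi_t\mathbf 1\{a\|v_t\|^2+b\le\sigma^2\}$.*

**Lemma 2.** *Every $G$-regular stretch $[i,j]$, $i<j$, with step sizes at most $\eta$ satisfies*
$$f(x_j)-f(x_i)+\frac{\|x_j-x_i\|^2}{2\tau(i,j)}\le\Omega(\eta).$$

Consider such a stretch, ending at $t^*$, and let $Q\ge\Lambda$. A number $u\ge Q^3\Omega(\eta)$ is a *plateau* if some substretch $[i,j]$, $i<j$, satisfies
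$$f(x_j)-f(x_{t^*})=u,\qquad f(x_i)-f(x_j)\le3u/Q^3,\qquad\tau(j,t^*)\le\tau(i,j).$$
In words, the path stayed near height $u$ for at least as long as it then took to reach $x_{t^*}$. An increasing list of positive numbers is *separated* if all consecutive ratios are at least $1+1/(2Q)$.

**Lemma 3.** *There is an integer $k=k(\mathcal F)$ such that no $G$-regular stretch has $k+1$ separated plateaus.*

A *round* is a group of $\lfloor2^{\sqrt\Lambda/2}\rfloor$ consecutive blocks. A block has at most $4T2^{-\sqrt\Lambda}$ steps, so each epoch begins with $\Lambda^2$ complete rounds. The main step is to show that a round makes almost as much progress as a noiseless method would.

**Lemma 4.** *Fix one of these rounds, with cap $\eta$, and numbers $G,\lambda>0$ with $\lambda^2\ge G^2T^{3\nu-1}$. Let $r=\eta GT^{-m}$. With probability at least $1-T^{-m}$, the following holds. If the round is $G$-regular, then it contains an iterate with $|\partial_rf(x_t)|<\lambda$ or a stretch with drop at least $\lambda^2\eta T^{1-2\nu}$.*

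*Proof.* **Step 1: scales.** Take $k$ from Lemma 3. Let $c=6(k+1)$, and fix an integer $S>(m+2)(c+4)/\nu$. Set
$$Q=2^{\lceil(m+2)\Lambda/S^2\rceil},\qquad n=2^{\lceil(1-\nu)\Lambda\rceil}.$$
For large $T$, we have
$$Q\ge\Lambda,\qquad Q^{S^2}\ge T^{m+2},\qquad32Q^{S+cS+3}\le T^\nu,\qquad T^{1-\nu}\le n\le T.$$
For $j=0,\dots,S$, define
$$\tau_j=\eta nQ^{-(S+c)(S-j)},\qquad D_j=\lambda^2\tau_jQ^{-cj}/32.$$
Then $\tau_{j+1}=Q^{S+c}\tau_j$, $D_{j+1}=Q^SD_j$ and $D_S\ge\lambda^2\eta T^{1-2\nu}$. The assumption on $\lambda$ gives
$$\Omega(\tau_{j+1}/n)\le D_j/Q^3\qquad(j<S).\tag{3}$$

**Step 2: the pattern.** A *word* is a list of block types $(A,B)$. We construct words $\mathcal W_0,\dots,\mathcal W_S$ such that $\mathcal W_j$ has duration at most $\tau_j$ and step sizes at most $\tau_j/n$.

The word $\mathcal W_0$ is one block with step size $\tau_0/n$ and $2^B=n/2$. Given $\mathcal W_j$, let $P_{0,s}=P_{i,0}=\mathcal W_j$. For $1\le i\le k+1$ and $1\le s\le S$, concatenate
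$$P_{i,s}=\big(P_{i,s-1},\ \mathrm{wait}_{i,s},\ P_{i-1,s}\big),\qquad\mathcal W_{j+1}=P_{k+1,S}.$$
Here $\mathrm{wait}_{i,s}$ is one block with step size $\tau_{j+1}/n$ and $2^B=nQ^{6i+s-2-S-c}$. Its duration is between $Q^{6i+s-2}\tau_j$ and twice that value. Since $Q\ge4$, induction gives
$$\text{duration of }P_{i,s}\le Q^{6i+s-1}\tau_j\qquad(i\ge1).\tag{4}$$
Thus $\mathcal W_{j+1}$ has duration at most $\tau_{j+1}$.

All these types can be drawn by the schedule, because $Q$ and $n$ are powers of two, $A=O(\Lambda)$ and $1\le2^B\le n$. The number $\ell$ of blocks in $\mathcal W_S$ does not depend on $T$.

**Step 3: the pattern occurs with calm waits.** Consider a block $\mathrm{wait}_{i,s}$ used to build $\mathcal W_{j+1}$, starting at $x_t$. Define the non-decreasing function
$$U(l)=\min\Big\{Q^sD_j,\ \max_{0\le l'\le l}\big(f(x_t)-f(x_{t+l'})\big)\Big\}.$$
If the block has $N$ steps, call it *calm* when
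$$U(N)-U(N-l)\le\vartheta l\quad\text{for all }0\le l\le N,\qquad\text{where }\vartheta=Q^{s+1}D_j/2^B.$$

Generate the samples block by block, and imagine continuing this block for $2^{B+1}$ steps. Given the past and the types, $N$ is independent of this continuation.

Take the largest non-calm value of $N$ and a violating $l$. Discard $N-l+1,\dots,N$, and repeat among the values up to $N-l$. The discarded intervals are disjoint, and $U$ grows by more than $\vartheta$ times the length of each. Hence, at most $Q^sD_j/\vartheta=2^B/Q$ values are non-calm. So, the wait is calm with conditional probability at least $1-1/Q$.

It follows that, given the past, the next $\ell$ blocks spell $\mathcal W_S$ with all waits calm with probability at least $\frac12(2\Lambda^3)^{-\ell}$. A round allows $2^{\sqrt\Lambda/2}/(2\ell)$ or more disjoint attempts, which exceeds every power of $\Lambda$. Thus one attempt succeeds with probability at least $1-T^{-m}$.

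Suppose that this happens, that the round is $G$-regular, and that $|\partial_rf(x_t)|\ge\lambda$ throughout it. We show by induction on $j$ that each copy of $\mathcal W_j$ in the successful attempt has drop at least $D_j$. The case $j=S$ proves the lemma.

**Step 4: the smallest scale.** During $\mathcal W_0$, the iterates stay within $2G\tau_0\le r$ of the first one. So, the average of the $v_t$ has norm at least $\lambda$. The average noise has norm at most $G\sqrt{2/n}\le\lambda/2$. If $\tau\ge\tau_0/2$ is the duration, the displacement is therefore at least $\lambda\tau/2$. By Lemma 2 and (3), the drop is at least $\lambda^2\tau_0/16-D_0=D_0$.

**Step 5: from $j$ to $j+1$.** Measure durations in units of $\tau_j$ and function values in units of $D_j$. Each copy of $\mathcal W_j$ then has duration at most $1$ and drop at least $1$. Each step has duration at most $1$. By (3), we can use Lemmas 2 and 3 with $\Omega\le Q^{-3}$.

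A copy of a word starting at $t_0$ has an *$i$-chain* if it contains an index $t^*$ such that:

- $u=f(x_{t_0})-f(x_{t^*})\ge1$ and $\tau(t_0,t^*)\le Q^{6i}u$;
- the stretch $[t_0,t^*]$ has plateaus $u_1,\dots,u_i$ for which $u_1,\dots,u_i,u$ is separated.

We claim that *each copy of $P_{i,s}$ has drop at least $Q^s$ or has an $i$-chain.* For $s=0$, the drop is at least $1$. For $i=0$, the last index gives a $0$-chain.

Let $i,s\ge1$, and suppose that the drop is less than $Q^s$. If the first part $P_{i,s-1}$ has an $i$-chain, we are done. Otherwise, its drop is at least $Q^{s-1}\ge1$. Every stretch has drop at least $-\Omega$, so the wait and the last part each have drop less than $Q^s-1+\Omega$.

By induction, the last part $P_{i-1,s}$ has an $(i-1)$-chain. Let $t^*$ be its endpoint, and let $u'$ be the drop from the end of the wait to $t^*$. Then $1\le u'\le Q^s$, and the corresponding duration is at most $Q^{6i-6}u'$.

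Take the shortest final piece of the wait with duration at least $Q^{6i-6}u'$. It exists because the wait lasts at least $Q^{6i+s-2}$, and its duration is at most $2Q^{6i-6}u'$. During the wait, the truncation in $U$ is inactive and $U$ is within $\Omega$ of the actual drop. In the present units, calmness bounds the growth of $U$ on a final piece by $Q^{3-6i}$ times its duration. Hence, our piece has drop at most
$$2u'/Q^3+\Omega\le3u'/Q^3.$$
So, $u'$ is a new plateau.

Finally, the drop $u$ from the start $t_0$ of $P_{i,s}$ to $t^*$ satisfies
$$u\ge u'+Q^{s-1}-\Omega\ge\max\Big\{Q^{s-1},\ \Big(1+\frac1{2Q}\Big)u'\Big\}.$$
By (4), $\tau(t_0,t^*)\le Q^{6i+s-1}\le Q^{6i}u$. We have found an $i$-chain, which proves the claim.

Lemma 3 excludes $(k+1)$-chains. Therefore $\mathcal W_{j+1}=P_{k+1,S}$ has drop at least $Q^S$, which is $D_{j+1}$ in the original units. ∎

**Proof of Theorem 1.** Take $\nu=\delta/8$, and use the lemmas with $m+1$ in place of $m$. Let $\varphi_t=f(x_t)-f^\star$, and let $\epsilon$ be the claimed bound. If $\epsilon=0$, the iterates never move, so assume $\epsilon>0$.

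Since $T^\delta\le\mu\eta_0T\le T$, some epoch other than the first has a cap $\eta$ with
$$T^{4\nu}\le\mu\eta T<2T^{4\nu}.$$
This implies $\eta\le2T^{-4\nu}\eta_0$ and $\eta b\le2T^{-4\nu}\epsilon$.

*A rough bound.* With probability at least $1-T^{-m-1}$, the first round contains a block with $A=0$ and maximal $B$. That block has duration at least $\eta_0T^{1-\delta}$. Conditionally on the schedule, Lemma 1 of Li et al. (2021) and (A2) give
$$\mathbb E\varphi_{t+1}\le(1-\mu\eta_t)\,\mathbb E\varphi_t+L\eta_t^2b/2.$$
Since $L\eta_t\le1$, the expected gap at the start of the chosen epoch is at most
$$\Delta e^{-T^{1-\delta}/\kappa}+\frac b{2\mu}\le T\epsilon.$$
By Markov's inequality, this gap is at most $T^{m+2}\epsilon$, except with probability $T^{-m-1}$.

*Each round halves the gap.* Fix $H\ge\epsilon$ and a round of the chosen epoch, starting at $s$. Set
$$\sigma^2=8H/\eta_0+b,\qquad G^2=T^\nu\sigma^2,\qquad\lambda^2=\mu H/8.$$
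Then $\eta\sigma^2\le18T^{-4\nu}H$, and so
$$\Omega(\eta)\le18T^{-2\nu}H\le H/4,\qquad G^2T^{3\nu-1}\le\frac{18H}{\eta T}\le\lambda^2.$$
Work on the events of Lemmas 1 and 4, and suppose that $\varphi_s\le H$.

We first check that $[s,T+1]$ is $G$-regular. If $[s,t]$ is, Lemma 2 gives $\varphi_t\le2H$, so $\|v_t\|^2\le4LH\le\sigma^2$. The truncation in Lemma 1 is then inactive at step $t$. By (A1),
$$|f(x_{t+1})-f(x_t)|\le2\eta_tG\sigma+2L\eta_t^2G^2\le2\eta_tG^2.$$
Thus $[s,t+1]$ is $G$-regular too.

A drop of $\lambda^2\eta T^{1-2\nu}\ge HT^{2\nu}/8>2H$ is impossible. By Lemma 4, some iterate of the round has $|\partial_rf(x_t)|<\lambda$. Since $Lr\le G/T\le\lambda$, its gradient has norm at most $2\lambda$, and (A2) gives $\varphi_t\le H/4$. By Lemma 2, all later iterates, including $x_{T+1}$, have gap at most $H/2$.

Apply this to successive rounds with $H=2^{-i}T^{m+2}\epsilon$, for as long as $H\ge\epsilon$. At most $(m+2)\Lambda+1\le\Lambda^2$ rounds are needed. The total failure probability is $O(\Lambda T^{-m-1})\le T^{-m}$. ∎

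**Proof of Theorem 3.** Take $\nu=\delta/8$ and $G^2=T^\nu\sigma^2$, and let $\lambda^2$ be the first bound in the theorem. Apply Lemma 1, and apply Lemma 4 to the first round of each epoch, both with $m+1$ in place of $m$. With probability at least $1-T^{-m}$, all their conclusions hold and the whole run is $G$-regular.

Call an iterate *stationary* if $|\partial_rf|\le\lambda$ there. The radii in Lemma 4 are at most $r$. So, an epoch with cap $\eta$ contains a stationary iterate or a stretch with drop at least $T^{6\nu}(\Delta\eta/\eta_0+\eta\sigma^2)$.

We claim that every epoch contains an iterate whose value is at most that of some stationary iterate. In the first epoch, no drop exceeds $\Delta+\Omega(\eta_0)$, so there is a stationary iterate.

Suppose that the claim holds in the epoch with cap $2\eta$, with stationary iterate $x_s$. By Lemma 2, all later values are at most $f(x_s)+\Omega(2\eta)$. The next epoch either has its own stationary iterate or has a drop larger than $\Omega(2\eta)$, which ends below $f(x_s)$. This proves the claim.

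The last cap is at most $2\eta_0/T$. One more application of Lemma 2 finishes the proof. ∎

## 5. Conclusion

On tame PL functions, the best worst-case noise term of a unimodal schedule is $\tilde\Theta(Lb/(\mu^2T))$, and the exponential step size attains it. Random restarts lower it to $b/(\mu T^{1-o(1)})$ without any further knowledge of the problem. They also give an almost $T^{-1/2}$ stationarity rate without convexity or smoothness.

These are statements about rates. We report no experiments and make no claim for practical horizons. It remains open to make $T_0$ explicit, to replace $T^\delta$ by logarithms, and to treat noise with only a finite variance. We also do not know whether periodic cosine restarts suffice.

## A. Appendix

### A.1 Lower bound for unimodal step sizes

**Proof of Theorem 2.** Write points as $(q,y)\in\mathbb R\times\mathbb R^2$, with $\rho=\|y\|$. Let $R=L/(30\mu)\ge2$. We use three auxiliary functions:

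- $h(q)=\max\{1-q^2,0\}^2$;
- $\chi(\rho)=0$ on $[0,1]$, $\chi(\rho)=3(\rho-1)^2-2(\rho-1)^3$ on $[1,2]$, and $\chi(\rho)=1$ afterwards;
- $\psi(\rho)=\rho^2/2$ on $[0,1]$, and $\psi(\rho)=\rho-1/2$ afterwards.

Define
$$s=q-\chi(\rho)h(q),\qquad f_0(q,y)=\frac\mu2\big[(R-s)^2+\rho^2+4R\psi(\rho)\big].$$
The minimum is $f_0(R,0)=0$. The functions $\ell^2f_0(\cdot/\ell)$, with parameters $\mu,R,\ell$, form a semialgebraic family.

*Smoothness.* We have $|h'|\le1.54$, $|h''|\le8$, $0\le\chi'\le1.5$ and $|\chi''|\le6$. Hence, $\|\nabla s\|^2\le9$, and $\|\nabla^2s\|\le11$ almost everywhere. For $|q|>1$, we have $\nabla^2s=0$. For $|q|\le1$, we have $0\le R-s\le2R$. So, $\nabla f_0$ is Lipschitz with constant at most $\mu(10+24R)\le L$.

*PL condition.* The partial derivatives are
$$\partial_qf_0=-\mu(R-s)(1-\chi h'),\qquad\partial_\rho f_0=\mu\big[(R-s)\chi'h+\rho+2R\psi'\big].$$
The term $(R-s)\chi'h$ is non-negative, and $\rho\psi'\ge\psi$. Thus
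$$(\partial_\rho f_0)^2\ge\mu^2\big(\rho^2+4R\psi+4R^2\psi'^2\big).$$
If $\rho\ge1$ and $|q|\le1$, then $4R^2\psi'^2\ge(R-s)^2$. Otherwise, $(\partial_qf_0)^2=\mu^2(R-s)^2$. In both cases, $\|\nabla f_0\|^2\ge2\mu f_0$.

*Dynamics.* Let $\sigma^2=192\mu^2T(1+R)$ and $\eta_*=1/(24\mu T)$. The noise is $\pm\sigma(0,y^\perp/\rho)$ with a fair sign, where $y^\perp$ is the rotation of $y$ by a right angle. It is zero if $y=0$.

Choose $q_1\in(-1,0)$ with $h'(q_1)=1$, and start with $\rho_1=2R$. Whenever $q_t=q_1$ and $\rho_t\ge2$, both signs give
$$q_{t+1}=q_1,\qquad\rho_{t+1}^2=\big(\rho_t-\eta_t\mu(\rho_t+2R)\big)^2+\eta_t^2\sigma^2.$$
By unimodality, $I=\{t:\eta_t\ge\eta_*\}$ is an interval. The steps outside $I$ have total duration at most $1/(24\mu)$.

Before $I$, or throughout the run if $I$ is empty, we have $\rho_{t+1}+2R\ge(1-\mu\eta_t)(\rho_t+2R)$. Therefore $\rho_t\ge\frac{23}{24}\cdot4R-2R\ge2$.

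During $I$, the bound $\rho_t\ge2$ is preserved. This is clear if $\eta_t\sigma\ge2$. Otherwise, $\sigma\ge4\mu(1+R)$ gives $\eta_t\mu(1+R)<1/2$, and
$$\rho_{t+1}^2\ge4-8\eta_t\mu(1+R)+\eta_t^2\sigma^2\ge4,$$
because $\eta_*\sigma^2=8\mu(1+R)$.

So, $q_t$ can move only after $I$. Since $|\partial_qf_0|\le6\mu R$ for $|q|\le R$, it moves by at most $R/4$ in total. All iterates lie in the half-space $q\le R/4$, where $f_0\ge\mu R^2/4$.

Finally, take $f=\ell^2f_0(\cdot/\ell)$ with $\ell^2=b/\sigma^2$, and multiply the iterates and the noise by $\ell$. This preserves (A1) and (A2), and gives $\|\xi_t\|^2\le b$. On the convex hull of the iterates,
$$f\ge\frac{bR^2}{768\mu T(1+R)}\ge\frac{Lb}{34560\mu^2T}.$$
Also, $\Delta\le8\mu R^2\ell^2\le Lb/(\mu^2T)$. ∎

### A.2 Lipschitz vector fields for tame families

We enlarge $\mathcal F$ so that it is closed under $f\mapsto(f(y+R\,\cdot)-c)/E$ for $R,E>0$. It remains tame.

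We use the standard properties of definable sets (van den Dries and Miller, 1996): closure under first-order definitions, definable choice, monotonicity, $C^2$ cell decomposition, and uniform bounds on the number of components in a definable family. We also use four published results.

- **(F1)** (van den Dries and Speissegger, 2002.) The domain of a definable function $h(\pi,s)$, $s\in\mathbb R$, is covered by finitely many definable sets with the following property. On each one, $h=\alpha(\pi)|s-\theta(\pi)|^\beta U(\pi,s)$, where $\beta$ is constant, $s\ne\theta(\pi)$ and $1/2\le U\le3/2$.
- **(F2)** (Marker and Steinhorn, 1994.) Let $(Z_\pi)$ be a definable family of sets, $(\pi_n)$ a sequence, and $\mathcal U$ an ultrafilter on $\mathbb N$. Then $\{z:z\in Z_{\pi_n}\text{ for }\mathcal U\text{-most }n\}$ is definable. This is the definability of types over $\mathbb R$.
- **(F3)** (Davis et al., 2020, Theorem 5.8.) Let $f$ be locally Lipschitz and definable, and let $x(s)$ be absolutely continuous. For almost every $s$, we have $(f\circ x)'(s)=\langle v,x'(s)\rangle$ for all $v\in\partial f(x(s))$.
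- **(F4)** (Fefferman and Shvartsman, 2018, Theorem 1.1.) Assign a non-empty compact convex subset of $\mathbb R^d$ to each point of a metric space. If every restriction to at most $2^d$ points has an $M$-Lipschitz selection, then there is a global $C_dM$-Lipschitz selection.

Let $f\in\mathcal F$ and $M>0$, and let $z=(y,F)$ and $\zeta=(p,\gamma)$ belong to $\mathbb R^d\times\mathbb R$. Consider the following conditions on a vector $w$ at a point $x$:
$$\|w-p\|\le M\|x-y\|,\qquad|\langle w,v\rangle-\gamma|\le M|f(x)-F|\quad\text{for all }v\in\partial f(x).\tag{5}$$
We say that $\zeta$ is *$M$-feasible at $z$* if, for any $2^d$ points $x_i$, there are vectors $w_i$ that satisfy (5) at $x_i$ and $\|w_i-w_j\|\le M\|x_i-x_j\|$.

This is a definable condition. By (F4), it yields a $C_dM$-Lipschitz field $w:\mathbb R^d\to\mathbb R^d$ that satisfies (5) everywhere.

**Lemma 5.** *Fix a definable family of $C^1$ curves $z(s)=(y(s),F(s))$ on open intervals. There is an integer $k_0$ with the following property. For every curve, every $f\in\mathcal F$ and every $M>0$, the set of $s$ where $z'(s)$ is not $M$-feasible at $z(s)$ has at most $k_0$ components, each of length at most $k_0/M$.*

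*Proof.* These sets form a definable family, which bounds the number of components. On each set, choose violating points $x_i(s)$, definably in $s$ and in all parameters. Let $J$ be a bounded non-degenerate interval inside the set. Let $h$ range over the functions $f(x_i)-F$ and the coordinates of $x_i-x_j$ and $x_i-y$.

By (F1) and monotonicity, $J$ has a subinterval of length at least $c|J|$ on which each $h$ is $C^1$, is monotone, and has a single representation as in (F1). Here and below, constants do not depend on the parameters, including $M$.

On the middle third of this subinterval, $|s-\theta|$ varies by a factor of at most $2$. Hence, each $h$ either vanishes identically there or satisfies $\int|h'/h|\le C$. Summing over $h$ and using continuity, we find an open interval on which
$$|h'|\le\frac{k_0}{|J|}\,|h|\qquad\text{for every }h.$$
Choose $s$ in it at which (F3) holds for all the curves $x_i$. The vectors $w_i=x_i'(s)$ then meet all the feasibility conditions with constant $k_0/|J|$. The points were violating for $M$, so $k_0/|J|>M$. ∎

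Now fix a sequence $f_n\in\mathcal F$ and a non-principal ultrafilter $\mathcal U$. Call $\zeta$ *admissible at $z$* if, for some $M$, it is $M$-feasible at $z$ for $\mathcal U$-most $f_n$. The admissible vectors at $z$ form a linear space. By (F2), admissibility is a definable condition on $(z,\zeta)$.

**Lemma 6.** *The space $\mathbb R^{d+1}$ is a finite union of embedded $C^2$ manifolds all of whose tangent vectors are admissible.*

*Proof.* Every definable $C^1$ curve has an admissible velocity somewhere. Indeed, take $k_0+1$ distinct parameter values, and choose $M$ so that their distances exceed $k_0/M$. By Lemma 5, for each $n$ one of the corresponding velocities is $M$-feasible. So, one of them is $M$-feasible for $\mathcal U$-most $n$.

We prove the statement for every definable set, by induction on its dimension. It suffices to treat a $C^2$ cell of dimension $j\ge1$, with a definable parametrization $\phi$ on an open subset of $\mathbb R^j$.

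The definable set where $\partial_i\phi$ is not admissible contains no segment parallel to the $i$th axis. So, it has empty interior, and its closure has dimension less than $j$. Remove these closures. By linearity, the image of what remains is a manifold with admissible tangent vectors. The induction hypothesis covers the removed part. ∎

### A.3 Proofs of the lemmas in Section 4

**Proof of Lemma 1.** Condition on the schedule. The truncated noise $\tilde\xi_t$ is a martingale difference sequence, and its conditional $q$th moments are at most $C_q\sigma^q$. For $q\ge2$, the inequalities of Burkholder and Minkowski give, on any stretch,
$$\mathbb E\Big\|\sum\eta_t\tilde\xi_t\Big\|^q\le C_q'\Big(\sigma^2\sum\eta_t^2\Big)^{q/2}.$$
By Markov's inequality and a union bound, the failure probability is at most $C_q'T^{2-q\nu/2}$. Take $q$ large. ∎

**Proof of Lemma 2.** The proof is by rescaling a sequence of counterexamples and passing to a limit.

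**Step 1: interpolation.** Let step $t$ occupy a time interval of length $\eta_t$. Let $X$, $F$ and $W$ be the piecewise linear interpolations of $x_t$, $f(x_t)$ and $\sum_{l<t}\eta_l\xi_l$. Let $\hat x$ and $v$ equal $x_t$ and $v_t$ on that interval. Then $(X+W)'=-v$, and (2) gives
$$\|W(t)-W(s)\|^2\le3\eta G^2|t-s|,\quad\|X-\hat x\|\,\|v\|\le2\eta G^2,\quad|F-f(\hat x)|\le2\eta G^2.\tag{6}$$
Put $\beta=\nu/2$ and
$$K=\sup_{s<t}\ (t-s)^{-\beta}\Big[F(t)-F(s)+\frac{\|X(t)-X(s)\|^2}{2(t-s)}\Big].$$
The bracket is at most $4G^2(t-s)$, so $K$ is finite. We will prove that $K\le C\eta^{1-\beta}G^2$, with $C=C(\mathcal F,\beta)$. The lemma follows, because the duration is at most $\eta T$ and $CT^\beta\le T^\nu$ for large $T$.

**Step 2: rescaling.** Suppose instead that $K/(\eta^{1-\beta}G^2)\to\infty$ along a sequence of stretches, indexed by $n$. In each one, choose $s_0<t_0$ that attain at least half of the supremum, and let $h_0=t_0-s_0$. Since $Kh_0^\beta\le8G^2h_0$, we have $h_0\ge\eta$ for large $n$. Define
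$$E=Kh_0^\beta+\|X(t_0)-X(s_0)\|^2/h_0.$$
Then $\epsilon_n:=\eta G^2/E\to0$.

Move $(s_0,X(s_0),F(s_0))$ to the origin. Divide time by $h_0$, space by $\sqrt{Eh_0}$, and function values by $E$. We obtain functions $f_n\in\mathcal F$ and paths on $[0,1]$, for which we keep the same notation. They satisfy $(X+W)'=-v$ with $v\in\partial f_n(\hat x)$, and (6) with $\epsilon_n$ in place of $\eta G^2$. Moreover,
$$F(t)-F(s)+\frac{\|X(t)-X(s)\|^2}{2(t-s)}\le(t-s)^\beta.\tag{7}$$
With $q_n=X(1)$, the choice of $s_0,t_0$ gives $\|q_n\|\le1$ and $F(1)+\|q_n\|^2\ge1/2$. By (7), $-3/2\le F\le1$ and $\|X\|^2\le5$.

The continuous function
$$F(t)+2\langle q_n,X(t)\rangle-\|q_n\|^2t$$
starts at $0$ and ends at $1/2$ or above. For $c\in[0,1/2]$, let $t_n(c)$ be the first time that it equals $c$. Fix a non-principal ultrafilter. Along it, let $q$, $t(c)$ and $z(c)=(y(c),\Phi(c))$ be the limits of $q_n$, $t_n(c)$ and $(X,F)(t_n(c))$.

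For $c<c'$, write $h$, $\Delta y$ and $\Delta\Phi$ for the increments of $t$, $y$ and $\Phi$. Then $h\ge0$ and
$$c'-c=\Delta\Phi+2\langle q,\Delta y\rangle-\|q\|^2h.\tag{8}$$

**Step 3: bounds on the increments.** Work on $I=[t_n(c),t_n(c')]$, which has length $h_n$ and increments $\Delta X$, $\Delta F$. Since $c'>c$, we have $\Delta F\ge-2\|\Delta X\|$. Combine this with (7) and with $2\|\Delta X\|\le\|\Delta X\|^2/(4h_n)+4h_n$. We get
$$\|\Delta X\|^2\le20h_n^{1+\beta},\qquad|\Delta F|\le9h_n^\beta.\tag{9}$$
These bounds pass to the limit, so $h>0$ by (8). By (7) and (9), $F$ stays within $10h_n^\beta$ of its initial value on $I$.

Next, let $(p,\gamma)$ be admissible at $z(c)$, with constant $M$. We claim that
$$|\langle p,\Delta y\rangle+\gamma h|\le CMh^{1+\beta}.\tag{10}$$
For $\mathcal U$-most $n$, let $w$ be the corresponding Lipschitz field. By (5) and (6),
$$\int_I\langle w(X),v\rangle\,dt=\gamma h_n+O(Mh_n^{1+\beta})+o(1).$$
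The left side also equals $-\int_I\langle w(X),d(X+W)\rangle$, which we evaluate by dyadic Riemann sums.

Split $I$ into $2^j$ equal pieces, and let $V_j$ be the sum of the squared increments of $X$ on them. Summing (7) and using (9),
$$V_j\le2h_n2^{-j}\big(2^j(h_n2^{-j})^\beta+9h_n^\beta\big)\le20h_n^{1+\beta}2^{-j\beta}.$$
The corresponding sum for $W$ is at most $3\epsilon_n$. So, the left Riemann sums at levels $j-1$ and $j$ differ by at most $C_dM(V_j+\sqrt{3\epsilon_nV_j})$. At level $0$, the sum is $\langle p,\Delta X\rangle+o(1)$, by (5) and (6). Summing over $j$ and passing to the limit gives (10).

**Step 4: the contradiction.** The monotone function $t(c)$ has a finite derivative almost everywhere. Also, all but countably many points of any subset of $\mathbb R$ are limits from the right of points of that subset. So, we can choose $c$, a manifold $\mathcal M$ from Lemma 6, and a sequence $c'\downarrow c$ such that
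$$z(c),z(c')\in\mathcal M\qquad\text{and}\qquad h=O(c'-c).$$
From now on, constants may depend on $c$.

The vector $(0,1)$ is not admissible at $z(c)$, since (10) would give $0<h=O(h^{1+\beta})$ as $h\to0$. Hence, the tangent space of $\mathcal M$ at $z(c)$ has the form $\{(p,\langle p_0,p\rangle):p\in P\}$, for a subspace $P$ and some $p_0\in P$.

Since $\mathcal M$ is $C^2$,
$$|\Delta\Phi-\langle p_0,\Delta y\rangle|+\operatorname{dist}(\Delta y,P)=O(\|\Delta y\|^2+|\Delta\Phi|^2).$$
Both increments tend to zero by (9), so $\Delta\Phi=O(\|\Delta y\|)$. The right side is therefore $O(h^{1+\beta})$. Applying (10) to a basis of the tangent space, we obtain
$$\Delta y=-hp_0+O(h^{1+\beta}),\qquad\Delta\Phi=-h\|p_0\|^2+O(h^{1+\beta}).$$
Substituting into (8),
$$c'-c=-h\|p_0+q\|^2+O(h^{1+\beta})\le O\big((c'-c)^{1+\beta}\big).$$
This is impossible as $c'\downarrow c$. ∎

**Proof of Lemma 3.** Let $y=x_{t^*}$. Take $k_0$ from Lemma 5 for the family of vertical lines, which includes $u\mapsto(y,f(y)+u)$. Let $Z$ be the set of $u>0$ for which $(0,1)$ is not $(4k_0Q/u)$-feasible at $(y,f(y)+u)$. These sets form a definable family, so $Z$ has at most $k=k(\mathcal F)$ components.

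If $[u,u']\subset Z$, then Lemma 5 with $M=4k_0Q/u'$ gives $u'-u\le u'/(4Q)$. Thus $u'/u<1+1/(2Q)$. Among $k+1$ separated plateaus, one must therefore lie outside $Z$. Call it $u$. Let $[i,j]$ be its substretch, and let $\tau=\tau(i,j)$.

Take the field $w$ for $M=4k_0Q/u$. By Lemma 2, for $i\le t\le j$,
$$-u/Q^3\le f(x_t)-f(y)-u\le4u/Q^3.$$
Hence, (5) gives $\langle w(x_t),v_t\rangle\ge1-16k_0/Q^2\ge1/2$. Lemma 2 and (2) also show that, for $i\le l<l'\le j$,
$$\max\Big\{\|x_{l'}-x_l\|,\ \Big\|\sum_{t=l}^{l'-1}\eta_tv_t\Big\|\Big\}\le5\sqrt{u\,\tau(l,l')/Q^3}.\tag{11}$$
Since $\tau(i,t^*)\le2\tau$, Lemma 2 and (5) give $\|w(x_i)\|\le M\|x_i-y\|\le M\sqrt{8u\tau}$.

Start from $\langle w(x_i),\sum_{t=i}^{j-1}\eta_tv_t\rangle$, and repeatedly bisect the index range until only single steps remain. Splitting $[l,l']$ at $s$ changes the sum by
$$\Big\langle w(x_s)-w(x_l),\ \sum_{t=s}^{l'-1}\eta_tv_t\Big\rangle.$$
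By (11), the changes at one depth add up to at most $CMu\tau/Q^3$. There are at most $\Lambda$ depths. Therefore
$$\frac\tau2\le\sum_{t=i}^{j-1}\eta_t\langle w(x_t),v_t\rangle\le CMu\tau\big(Q^{-3/2}+\Lambda Q^{-3}\big)\le C'\tau\big(Q^{-1/2}+\Lambda Q^{-2}\big).$$
Since $Q\ge\Lambda$, this is false for large $T$. ∎
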